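# Minimax rates for linear regression with symmetric noise, and a stable form of the $L_\infty$ estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

With bounded noise, the $L_\infty$ estimator can converge much faster than least squares, yet heteroscedasticity can make it inconsistent. We ask which fast rates survive when the noise law is only partly known. For random designs and an arbitrary dominated family of conditionally symmetric noise laws, the answer is governed by the Hellinger distance between a posterior predictive law of one observation and its translate. In fixed dimension, with bounded non-degenerate regressors and weak moment and continuity conditions, this distance determines the minimax rate up to a factor $\log n$ in the sample size, and that factor cannot be removed. The rate is attained by confidence sets that stay valid for all symmetric laws meeting these conditions. For bounded noise with boundary exponent $1\le\alpha<2$ and an unknown $s$-Hölder envelope in $d$ variables, the minimax rate is exactly $n^{-(2s+d)/(2\alpha s+2d)}$. A smoothed $L_\infty$ estimator attains it without knowing $\alpha$ or $s$.

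**Key words:** $L_\infty$ estimator, non-regular models, Hellinger distance, predictive distribution, heteroscedasticity, adaptation.

**JEL classification:** C13, C14, C21

## 1 Introduction

Suppose that we observe $(z_i,Y_i)$ with

$$Y_i=x_i^T\beta+\varepsilon_i\quad(i=1,\cdots,n),\tag{1}$$

where $x_i=x(z_i)\in R^p$ is a known function of a covariate $z_i\in R^d$. The pairs $(z_i,\varepsilon_i)$ are i.i.d., and $\varepsilon_i$ is symmetric about 0 given $z_i$.

Knight (2020) found the limit law of the $L_\infty$ estimator, which minimizes $\max_i|Y_i-x_i^Tb|$. If the noise is bounded, independent of the covariates, and has mass of order $t^\alpha$ within $t$ of its endpoints, the rate is $n^{-1/\alpha}$. He also pointed out how fragile this is. In his Example 3 the noise is uniform on $[-z^\eta,z^\eta]$ and the estimator is inconsistent, and he asked for a modification that is at least $n^{1/2}$-consistent.

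Behind this lies a more general question. Given any description of what is known about the noise, how accurately can $\beta$ be estimated, and must an estimator with that accuracy be fragile? We obtain three results.

(i) For every dominated family $\mathcal P$ of symmetric laws, we bound the number of observations needed to distinguish two values of $\beta$ from above and below, with absolute constants. The bounds use the Hellinger distance between a one-observation predictive law and its translate (Theorem 1).

(ii) For fixed $p$, under condition (A2) below, the same distance determines the minimax rate up to a factor $\log n$ in the sample size. One confidence set attains these rates for any $n$ given families at once, and it remains valid for all symmetric laws satisfying (A1) and (A2) (Theorem 2). In this sense a fast rate never has to be fragile.

(iii) If $|\varepsilon|\le\gamma(z)$, with an unknown $s$-Hölder envelope $\gamma$ and boundary exponent $1\le\alpha<2$, then under (B1)–(B3) below the minimax rate is

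$$r_n=n^{-(2s+d)/(2\alpha s+2d)}.\tag{2}$$

An estimator built from polynomially many convex programs attains (2) adaptively, with no logarithmic loss (Theorems 3–5). In the random design version of Knight's example, its error is $O_p(n^{-1+\tau})$ for every $\tau>0$.

In regular models, symmetry permits efficient estimation without knowing the noise density (Stone, 1975; Bickel, 1982), and an unknown smooth variance function costs nothing (Carroll, 1982). For non-regular noise independent of the covariates, Yi and Neykov (2024) give finite-sample bounds for the $L_\infty$ estimator. Kao *et al.* (2024), Compton and Valiant (2026), Wang and Gao (2026) and Compton and Schramm (2026) attain or nearly attain the rate available for known noise, under restrictions such as log-concavity. The last paper also treats unequal variances unrelated to the covariates.

Compton and Valiant show that this known-noise benchmark fails for general symmetric unimodal laws. Two-point moduli do determine the rates for linear functionals of convex models (Donoho and Liu, 1991), but (1) is not such a model. To our knowledge, (i) and (ii) are the first characterization valid for arbitrary symmetric families. For $\alpha=d=1$, the exponent in (2) also occurs in estimating the integral of a boundary curve (Korostelev and Tsybakov, 1993; Reiß and Selk, 2017).

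A note on scope: the general procedures in section 3 come from a minimax theorem and are not practical algorithms. We do not evaluate the rate in (iii) for $\alpha$ outside $[1,2)$.

## 2 Preliminaries

Write $W_i=(z_i,\varepsilon_i)$ and let $P$ be its law. Define

$$T_v(z,y)=(z,y+x(z)^Tv),\qquad \sigma(z,y)=(z,-y),$$

so that $\sigma T_v=T_{-v}\sigma$. Let $P^v$ be the image of $P$ under $T_v$. The observations in (1) have law $P^\beta$. We use two conditions, in which $0<\kappa\le1$ is a constant.

**(A1)** $P$ is invariant under $\sigma$ and has a density with respect to $\nu\times$ Lebesgue measure, for a fixed $\sigma$-finite measure $\nu$.

**(A2)** $|x(z)|\le1$, $E(xx^T)\succeq\kappa I$, $E(\varepsilon^2)\le1/\kappa$, and $\mathrm{TV}(P,P^v)\le|v|^\kappa/\kappa$ for all $v$.

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\mathrm{TV}\le H$, $H^2\le2\,\mathrm{TV}$ and $H^2\le\mathrm{KL}$. Both $H^2$ and KL are jointly convex and decrease under measurable maps.

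Fix a non-empty family $\mathcal P$ of laws satisfying (A1). The minimax error $R_n(\mathcal P)$ is the infimum of those $r$ for which some estimator has $\Pr(|\widehat\beta-\beta|>r)\le1/10$ for all $\beta\in R^p$ and $P\in\mathcal P$. Let $n^*(v)$ be the least sample size at which $\beta=0$ can be tested against $\beta=v$ with both error probabilities at most $1/10$ throughout $\mathcal P$.

Now draw $P$ from a prior on $\mathcal P$ (with jointly measurable densities), and draw $W_1,W_2,\cdots$ independently from $P$. The *predictive law* $Q_m$ is the conditional law of $W_{m+1}$ given $W_1,\cdots,W_m$. It describes what could be learned about the noise if $\beta$ were known. Define

$$N(v)=\sup\left\{m\ge1:\ \Pr\left[H^2(Q_m,Q_m^v)\le\frac{100}{m}\right]\ge\frac12\ \text{ for some prior}\right\},\tag{3}$$

$$\rho(t)=\sup\{|v|:N(v)\ge t\}.$$

Always $N(v)\ge50$, and $\rho$ is non-increasing. When $\mathcal P$ is a single law, $\rho$ is the usual Hellinger modulus.

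The usual modulus is useful because $H^2$ is subadditive over independent observations. Mixing over a prior destroys independence, but symmetry can take its place. The next lemma applies the cube inequality of Enflo (1969). Jayram (2009) used related Hilbert space inequalities for Hellinger distances in communication complexity.

**LEMMA 1.** *Let $A$ be a law for $(W_1,\cdots,W_n)$ that is invariant under $\sigma$ in each coordinate separately. Let $A^v$ be its image when $T_v$ acts on every coordinate, and $A^{v,i}$ its image when $T_v$ acts only on coordinate $i$. Then*

$$H^2(A,A^v)\le\sum_{i=1}^nH^2(A,A^{v,i}).$$

*Proof.* For $t\in R^n$, let $A_t$ be the image of $A$ under $(T_{t_1v},\cdots,T_{t_nv})$. Then $H(A_t,A_{t'})=H(A_{t-t'},A)$. Applying $\sigma$ in coordinate $i$ fixes $A$ and reverses the sign of $t_i$, so $H(A_t,A)$ depends only on $|t_1|,\cdots,|t_n|$.

For $\xi\in\{-1,1\}^n$, let $F(\xi)$ be the square root of the density of $A_{\xi/2}$ with respect to a common dominating measure. Let $\xi^i$ be $\xi$ with its $i$th sign reversed. In $L_2$,

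$$\|F(\xi)-F(-\xi)\|=H(A,A^v),\qquad\|F(\xi)-F(\xi^i)\|=H(A,A^{v,i}).$$

Expand $F(\xi)=\sum_SF_S\prod_{i\in S}\xi_i$ and average the squared norms over $\xi$. This gives

$$H^2(A,A^v)=4\sum_{|S|\text{ odd}}\|F_S\|^2\le4\sum_S|S|\,\|F_S\|^2=\sum_iH^2(A,A^{v,i}).\qquad\square$$

The second lemma turns predictive laws into tests. Its product statistic is a standard martingale for testing symmetry; see Ramdas *et al.* (2020).

**LEMMA 2.** *Let $a>N(2v)$ and $J\ge1$ be integers. There is a test based on $8aJ$ observations that rejects with probability at least $1-e^{-J/32}$ under every $P\in\mathcal P$. It rejects with probability at most $e^{-J/32}$ under $\widetilde P^v$ for every $\widetilde P$ satisfying (A1), whether or not $\widetilde P\in\mathcal P$.*

*Proof.* The reflection $\iota=T_{2v}\sigma$ preserves every $\widetilde P^v$ and maps $Q_m$ to $Q_m^{2v}$. Fix a finitely supported prior. Let $q_m$ be the density of $Q_m$, taking the prior mean density if the past has marginal likelihood zero. Put

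$$e_m=\frac{2q_m}{q_m+q_m\circ\iota},\qquad\Lambda=\prod_{m=a}^{8a-1}e_m(W_{m+1}),$$

with $0/0=1$. Since $e_m+e_m\circ\iota=2$, the statistic $\Lambda$ has mean 1 when evaluated on a sample from $\widetilde P^v$. In that case $\Pr(\Lambda\ge16)\le1/16$.

Now let the data come from the prior mixture. Write $H_m=H(Q_m,Q_m^{2v})$ and $\bar Q_m=(Q_m+Q_m^{2v})/2$. The law $\bar Q_m$ is equidistant from $Q_m$ and $Q_m^{2v}$, so $H(Q_m,\bar Q_m)\ge H_m/2$. Hence

$$E[e_m(W_{m+1})^{-1/2}\mid W_1,\cdots,W_m]=1-\tfrac12H^2(Q_m,\bar Q_m)\le e^{-H_m^2/8}.$$

With $V=\sum_{m=a}^{8a-1}H_m^2$, it follows that $E(\Lambda^{-1/2}e^{V/8})\le1$.

By (3), each event $\{H_m^2>100/m\}$ with $m\ge a$ has probability above $1/2$. The weights $100/m$ for $a\le m<8a$ sum to more than 200. The weighted fraction of these events that occur has mean above $1/2$, so it is at least $1/4$ with probability at least $1/3$. Thus $\Pr(V\ge50)\ge1/3$, and

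$$\Pr(\Lambda\ge16)\ge\tfrac13-4e^{-50/8}>\tfrac5{16}.$$

The randomized tests on $8a$ observations having size at most $1/16$ under all $\widetilde P^v$ form a convex, weak-* compact subset of $L_\infty$. Average power is weak-* continuous in the test and affine in both test and prior. The minimax theorem (Fan, 1953) therefore allows the maximum over tests and the infimum over finitely supported priors to be interchanged. So one such test has power at least $5/16$ at every $P\in\mathcal P$.

Apply it to $J$ independent blocks and reject if the average exceeds $3/16$. Hoeffding's inequality gives both bounds. $\square$

## 3 Rates for an arbitrary noise family

**THEOREM 1.** *Assume that every law in $\mathcal P$ satisfies (A1). Then for every $v$,*

$$N(v)/1000\le n^*(v)\le1000\,N(2v).$$

*If the conditional noise densities are also unimodal, then $N(2v)\le N(v)$, so $n^*(v)$ and $N(v)$ agree up to absolute constants.*

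*Proof.* The upper bound is Lemma 2 with $a=N(2v)+1$ and $J=74$.

For the lower bound, take $m$ and a prior for which

$$\mathcal G=\{H^2(Q_m,Q_m^v)\le100/m\}$$

has probability at least $1/2$, and let $1\le n\le m/1000$. Conditionally on $\mathcal G$, let $A$ be the law of $(W_1,\cdots,W_n)$ and $B$ the law of $(W_1,\cdots,W_{n-1},W_{m+1})$.

The event $\mathcal G$ is unchanged by permuting $W_1,\cdots,W_m$ or applying $\sigma$ to any of them. So $A$ is exchangeable and satisfies the hypothesis of Lemma 1. Also

$$H^2(B,B^{v,n})\le E[H^2(Q_m,Q_m^v)\mid\mathcal G]\le100/m.\tag{4}$$

We next show that $A$ is close to $B$, by an entropy argument in the manner of Csiszár (1984). Fix $P$ with $g_P=\Pr(\mathcal G\mid P)>0$ and condition on both $P$ and $\mathcal G$. Let $D_j$ be the expected KL divergence, relative to $P$, of the conditional law of $W_j$ given $W_1,\cdots,W_{j-1}$. The chain rule gives $D_1+\cdots+D_m=\log(1/g_P)$. Exchangeability and convexity give $D_1\le\cdots\le D_m$. Hence

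$$D_n\le\frac{\log(1/g_P)}{m-n+1}.$$

Given $P$ and $\mathcal G$, the variable $W_{m+1}$ has law $P$ and is independent of the past. So $D_n$ is the KL divergence between the versions of $A$ and $B$ conditional on $P$. Both $A$ and $B$ mix these versions with weight $g_P/\Pr(\mathcal G)$ relative to the prior. By joint convexity of KL and concavity of $g\log(1/g)$,

$$H^2(A,B)\le\mathrm{KL}(A\|B)\le\frac{\log\{1/\Pr(\mathcal G)\}}{m-n+1}\le\frac1m.\tag{5}$$

Since $H(A^{v,n},B^{v,n})=H(A,B)$, the bounds (4) and (5) give $H(A,A^{v,n})\le12/\sqrt m$. Lemma 1 and exchangeability now yield

$$H^2(A,A^v)\le144n/m<1/4.$$

The error probabilities of any test between $A$ and $A^v$ therefore sum to at least $1/2$. The unconditioned mixtures dominate $A/2$ and $A^v/2$, so under them the sum is at least $1/4$. One of the worst-case errors over $\mathcal P$ then exceeds $1/10$, and $n^*(v)>n$.

Finally, a mixture $q$ of symmetric unimodal densities is symmetric unimodal. Writing $\sqrt q$ as an integral of indicators of centred intervals shows that $\int\sqrt{q(y)q(y-t)}\,dy$ is non-increasing in $|t|$. Applied for each $z$, this gives $H(Q_m,Q_m^v)\le H(Q_m,Q_m^{2v})$. $\square$

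For estimation, the difference between $v$ and $2v$ only affects a constant, and unimodality is not needed.

**THEOREM 2.** *(a) Under (A1), $R_n(\mathcal P)\ge\rho(1000n)/2$.*

*(b) Let $\mathcal S$ be the set of all laws satisfying (A1) and (A2). There are positive constants $c,C,n_0$, depending only on $p$ and $\kappa$, with the following property. Let $n\ge n_0$, and let $\mathcal P_1,\cdots,\mathcal P_n\subset\mathcal S$ have moduli $\rho_1,\cdots,\rho_n$. There is a confidence set $\widehat{\mathcal C}$ such that, for all $\beta$ and all $P\in\mathcal S$, with probability at least $9/10$,*

$$\beta\in\widehat{\mathcal C}\quad\text{and}\quad\operatorname{diam}\widehat{\mathcal C}\le\min\left\{\frac C{\sqrt n},\ \min_{j:P\in\mathcal P_j}2\rho_j\!\left(\frac{cn}{\log n}\right)\right\}.$$

*In particular, every $\mathcal P\subset\mathcal S$ satisfies*

$$\tfrac12\,\rho(1000n)\le R_n(\mathcal P)\le2\,\rho(cn/\log n).\tag{6}$$

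*Proof.* (a) If $N(v)\ge1000n$, the preceding proof shows that $n^*(v)>n$. An estimator with error radius below $|v|/2$ would contradict this.

(b) By (A2), a ball of radius $O(n^{-1/2})$ about the least squares estimate from half of the data contains $\beta$ with probability at least $0.97$. Condition on this half, and suppose that the ball contains $\beta$.

Let $\Gamma$ be an $\eta$-net of the ball, with $\eta=\{\kappa/(50n)\}^{1/\kappa}$ and $\log|\Gamma|=O(\log n)$. Choose $u_0\in\Gamma$ within $\eta$ of $\beta$. Replacing $\beta$ by $u_0$ changes the law of the other half of the data by at most $1/50$ in total variation.

Put $J=\lceil32\log(100n|\Gamma|)\rceil$ and $a=\lfloor n/(20J)\rfloor$. Consider each $j$ and each pair $u,b\in\Gamma$ with $|b-u|>\rho_j(a)/2$. Then $N(2(b-u))<a$ for the family $\mathcal P_j$. Apply the test of Lemma 2, with $v=b-u$, to the pairs $(z_i,Y_i-x_i^Tu)$ from the second half. Delete $b$ if it rejects.

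Under $P^{u_0}$, the point $u_0$ survives with probability at least $0.99$, whichever $P\in\mathcal S$ is true. With probability at least $0.99$, every $b$ with $|b-u_0|>\rho_j(a)/2$ is deleted, for every $j$ such that $P\in\mathcal P_j$.

Let $\widehat{\mathcal C}$ consist of the points of the ball within $\eta$ of a survivor. Outside events of total probability at most $0.07$, it contains $\beta$ and has diameter at most $\rho_j(a)+2\eta$ for all these $j$.

If $|v|=2\eta$, then (A2) and convexity give $H^2(Q_a,Q_a^v)\le4/(50n)\le100/a$. Thus $2\eta\le\rho_j(a)$. Since $a\ge cn/\log n$, the result follows. $\square$

Parts (a) and (b) have a consequence that does not mention $\rho$. Under $\mathcal P_j$, the diameter of $\widehat{\mathcal C}$ is at most $4R_{n'}(\mathcal P_j)$ with probability $9/10$, where $n'$ is of order $n/\log n$. Any accuracy available under a narrow noise model is thus available with coverage over all of $\mathcal S$, at a logarithmic cost in sample size.

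The proofs use only that $\sigma$ is a measure-preserving involution with $\sigma T_v=T_{-v}\sigma$, and that $E(x\varepsilon)=0$. They apply equally to $\sigma(z,y)=(z^*,y)$, where $z\mapsto z^*$ is a $\nu$-preserving involution with $x(z^*)=-x(z)$. Apart from the sentence on unimodality, Theorems 1 and 2 therefore also cover asymmetric noise that is independent of a symmetric design.

**EXAMPLE 1.** The logarithm in (6) cannot be replaced by $o(\log n)$. Take $p=1$ and $x=1$. Let $\mathcal P$ consist of the single law with noise density proportional to

$$e^{-y^2/2}\{1+\theta I(|y|\le w)\},\qquad w=n^{-3/4},\quad\theta^2w=c_0\frac{\log n}n,$$

where $c_0$ is small. For large $n$, (A2) holds with $\kappa=1/2$.

If $|t|>2w$, the density of $P$ exceeds that of $P^t$ by a factor of at least $1+\theta$ on $[-w,w]$. So $H^2(P,P^t)\gtrsim\theta^2w$, and $\rho(Cn/\log n)\le2n^{-3/4}$ for some $C$.

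On the other hand, the $\chi^2$ divergence of $P^t$ from $N(0,1)$ is $O(t^2+\theta^2w)$ for $|t|\le1$. If $\beta$ is uniform on $[0,n^{-1/2}]$, its mutual information $\mathcal I$ with the sample is therefore $O(1+c_0\log n)$. Fano's inequality gives

$$\Pr(|\widehat\beta-\beta|\le n^{-5/8})\le\frac{\mathcal I+\log2}{\log(n^{1/8}/2)}<\frac9{10}$$

for small $c_0$ and large $n$. Hence $R_n\ge n^{-5/8}$.

## 4 The cost of heteroscedasticity

We return to bounded noise, with $z\in[0,1]^d$. The next conditions need hold only on one dyadic cube $K$, which is not assumed known. Here $\|\cdot\|_{C^s}$ is the usual Hölder norm.

**(B1)** $P$ is invariant under $\sigma$ and $|x(z)|\le1$. On $K$, the covariate has a density between $\kappa$ and $1/\kappa$, and $E[xx^TI(z\in K)]\succeq\kappa I$.

**(B2)** For $z\in K$, we have $|\varepsilon|\le\gamma(z)$ and

$$\kappa t^\alpha\le\Pr(|\varepsilon|>\gamma(z)-t\mid z)\le t^\alpha/\kappa\quad(0<t\le1).$$

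**(B3)** $\gamma\ge\kappa$ on $K$ and $\|\gamma\|_{C^s(K)}\le1/\kappa$.

The shape of the noise may vary with $z$. The lower bound holds even when the shape is known and belongs to Knight's family, $f_\alpha(u)\propto(1-u^2)^{\alpha-1}$ on $(-1,1)$.

**THEOREM 3.** *Let $1\le\alpha<2$, $s>0$ and $|x(z)|\le1$. Let $\mathcal P$ consist of the laws under which $z$ is uniform on $[0,1]^d$ and $\varepsilon=\gamma(z)U$, where $U$ has density $f_\alpha$, is independent of $z$, and $\|\log\gamma\|_{C^s}\le1$. Then $\rho(n)\ge cr_n$ and $R_n(\mathcal P)\ge cr_n$, where $c>0$ depends only on $\alpha,s,d$.*

If $E(xx^T)$ is non-singular, these laws satisfy (B1)–(B3) for all small $\kappa$.

*Proof.* We construct a prior whose predictive law has a blurred boundary. Fix $m$, and set $h=m^{-1/(\alpha s+d)}$ and $\delta=c_0h^s$. Let $\omega$ be smooth, with values in $[0,1]$, equal to 1 on $[0,1]^d$ and supported in $[-1,2]^d$. Put

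$$\log\gamma(z)=\sum_{j\in\mathbb Z^d}\zeta_j\,\omega(z/h-j),$$

where the $\zeta_j$ are independent with density $\pi_\delta(\zeta)=\delta^{-1}\cos^2\{\pi\zeta/(2\delta)\}$ on $[-\delta,\delta]$. For small $c_0$, this is a prior on $\mathcal P$, with $\delta\le1/8$ and $mh^d\delta^\alpha\le1$.

Let $j$ index the cell containing $z_{m+1}$, so that $\omega(z_{m+1}/h-j)=1$. Condition on $W_1,\cdots,W_m$, on $z_{m+1}$, and on all coefficients except $\zeta=\zeta_j$. Let $q$ be the resulting posterior density of $\zeta$, and write $f=f_\alpha$. Up to a known scale factor in $[e^{-1},e]$, the conditional density of $\varepsilon_{m+1}$ is

$$\bar f(y)=\int e^{-\zeta}f(ye^{-\zeta})q(\zeta)\,d\zeta.$$

The extra conditioning can only increase the expected squared Hellinger distance. Also, a shift by $t$ has squared Hellinger distance at most $t^2/4$ times the Fisher information. Therefore

$$E\,H^2(Q_m,Q_m^v)\lesssim|v|^2\,E\int\frac{(\bar f')^2}{\bar f}.\tag{7}$$

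We show that the last expectation is $O(\delta^{\alpha-2})$.

Let $\chi(u)=\min\{1,(2-(1-|u|)/\delta)_+\}$, and split $f$ into $f_1=(1-\chi)f$ and $f_2=\chi f$. Put $k(u)=-u\{1-\chi(u)\}f'(u)/f(u)$ on $(-1,1)$ and $k=0$ elsewhere. Integration by parts gives $Ek(U)=\int f(1-\chi-u\chi')$. Direct calculation, using $\alpha<2$, then gives

$$\int f_2\lesssim\delta^\alpha,\qquad\int\frac{(f_1')^2}f+E\{1-k(U)\}^2\lesssim\delta^{\alpha-2},\qquad|1-Ek(U)|\lesssim\delta^{\alpha-1}.\tag{8}$$

The posterior can rise abruptly, but we can control how quickly it falls. Write $\omega_i=\omega(z_i/h-j)$, and let $u_i(\zeta)=\varepsilon_i/\gamma(z_i)$, viewed as a function of $\zeta$. Then

$$q(\zeta)\propto\pi_\delta(\zeta)\prod_{i=1}^me^{-\zeta\omega_i}f(u_i(\zeta)).$$

Each factor $f(u_i(\zeta))$ is bounded and non-decreasing, with logarithmic derivative at least $\omega_ik(u_i(\zeta))$ where it is positive. So $q$ has bounded variation, and as measures

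$$dq\ge-Dq\,d\zeta,\qquad D(\zeta)=-\frac{\pi_\delta'(\zeta)}{\pi_\delta(\zeta)}+\sum_{i=1}^m\omega_i\{1-k(u_i(\zeta))\}.\tag{9}$$

At the true $\zeta$, the $u_i(\zeta)$ are i.i.d. with density $f$ and independent of the $\omega_i$. By (8),

$$E\,D(\zeta)^2\lesssim\delta^{-2}+mh^d\delta^{\alpha-2}+(mh^d\delta^{\alpha-1})^2\lesssim\delta^{-2}.\tag{10}$$

Split $\bar f=\bar f_1+\bar f_2$ according to $f=f_1+f_2$. The function $f_1$ is Lipschitz, so $\bar f_1$ can be differentiated under the integral. The function $\bar f_2$ vanishes for $|y|<1/2$, and for $y>0$,

$$y\bar f_2(y)=\int_0^1f_2(u)\,q(\log(y/u))\,du.$$

On the logarithmic scale this is the convolution of a bounded function with a function of bounded variation, so it is Lipschitz. Differentiating and using (9),

$$-y\bar f_2'(y)\le\int\{1+|D(\zeta)|\}\,e^{-\zeta}f_2(ye^{-\zeta})q(\zeta)\,d\zeta.$$

Since $\bar f$ is even and non-increasing on $(0,\infty)$, this one-sided bound suffices. It shows that $|\bar f'(y)|/\bar f(y)$ is at most a constant times the conditional mean, given also $e^\zeta U=y$, of

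$$\frac{|f_1'(U)|}{f(U)}+\chi(U)\{1+|D(\zeta)|\},$$

where $U=U_{m+1}$ is independent of $D(\zeta)$. By Jensen's inequality, (8) and (10),

$$E\int\frac{(\bar f')^2}{\bar f}\lesssim\delta^{\alpha-2}+\delta^\alpha\delta^{-2}.$$

Now (7) and Markov's inequality give $N(v)\ge m$ whenever $|v|$ is at most a small multiple of $\delta^{1-\alpha/2}m^{-1/2}$, which is of order $r_m$. Theorem 2(a) completes the proof. $\square$

## 5 A stable estimator

We now attain (2) explicitly. For convenience, suppose that there are three independent subsamples, each of size $n$.

A *candidate* is a pair $(w,\delta)$, where $w(z)\in[0,\infty]$ is a trial envelope and $\delta>0$. Its loss at residual $r$ is

$$\ell(z,r)=\delta\log(1+e^{a_+})+\delta\log(1+e^{a_-}),\qquad a_\pm=\{\pm r-w(z)\}/\delta.$$

This is the smoothed insensitive loss of Dekel *et al.* (2005), with a varying width. For small $\delta$ and residuals inside the envelope, minimizing its sum approximately minimizes $\max_i\{|r_i|-w(z_i)\}$.

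With $S(a)=1/(1+e^{-a})$, define

$$\psi=S(a_+)-S(a_-),\qquad g=S'(a_+)+S'(a_-),\qquad G=S(a_+)+S(a_-).$$

Then $\psi=\partial\ell/\partial r$ is odd and non-decreasing, and $g=\delta\,\partial\psi/\partial r$. Moreover $|\psi|\le G\le1$ and $g\le G$.

On a subsample, with residuals $Y_i-x_i^Tb$, let $\Psi(b)$ be the average of $\psi x_i$ and $\mu(b)$ the average of $G$. Let $\lambda(b)$ be the least eigenvalue of the average of $g\,x_ix_i^T$. If $|x|\le1$, then $\lambda(b)\le\mu(b)$.

Changing $r$ by $t$ changes $g$ and $G$ by a factor of at most $e^{|t|/\delta}$. This is the self-concordance property used by Bach (2010). So if $b'=b+Du$ with $|u|=1$ and $D\ge0$, then $\lambda$ and $\mu$ change by a factor of at most $e^{D/\delta}$. Integrating along the segment gives

$$u^T\{\Psi(b)-\Psi(b')\}\ge\max\{\lambda(b),\lambda(b')\}\,(1-e^{-D/\delta}).\tag{11}$$

In particular, if $|\Psi(b)|<\lambda(b)$, the average loss has a unique minimizer $b^*$, and

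$$|b^*-b|\le-\delta\log\{1-|\Psi(b)|/\lambda(b)\}.\tag{12}$$

The estimator has three steps. Here $A_0$ is a large constant depending only on $p$.

1. Use the first subsample to form a list of $M$ candidates, and put $L=\log(nM)$.
2. On the second subsample, minimize each candidate's loss, and let $\widehat\lambda,\widehat\mu$ be the values at the minimizer. Call the candidate *admissible* if the minimizer exists, $\widehat\lambda>0$ and $n\widehat\lambda^2\ge A_0L\widehat\mu$. Select the admissible candidate with the smallest value of $\widehat r=\delta\sqrt{\widehat\mu/n}\,/\,\widehat\lambda$.
3. Let $\widehat\beta$ minimize the selected loss on the third subsample.

Set $\widehat r=\infty$ if no candidate is admissible, and $\widehat\beta=0$ if it is otherwise undefined. Let $\lambda_*,\mu_*$ denote a candidate's population values of $\lambda,\mu$ at the true $\beta$.

**THEOREM 4.** *Assume only that $P$ is invariant under $\sigma$ and $|x|\le1$. Conditionally on the first subsample, for all $t>0$,*

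$$\Pr(|\widehat\beta-\beta|>2t\,\widehat r)\le t^{-2}+C/n,\tag{13}$$

*and with probability at least $1-C/n$,*

$$\widehat r\le2\min\left\{\frac{\delta\sqrt{\mu_*/n}}{\lambda_*}:\ \text{candidates with }\lambda_*>0,\ n\lambda_*^2\ge2A_0L\mu_*\right\}.\tag{14}$$

*The constant $C$ depends only on $p$.*

*Proof.* On the second subsample, with probability at least $1-C/n$, the following hold for all candidates and all unit vectors $u$:

$$\Big(\sum_iy_i\Big)^2\le2pL\sum_iy_i^2,\qquad\text{where }y_i=\psi(z_i,\varepsilon_i)\,x_i^Tu,\tag{15}$$

$$|\lambda(\beta)-\lambda_*|+|\mu(\beta)-\mu_*|\le C\{\sqrt{\mu_*L/n}+L/n\}.\tag{16}$$

For (15), condition on all $(z_i,|\varepsilon_i|)$. As $u$ ranges over $R^p$, the vectors $(|\psi(z_i,\varepsilon_i)|\,x_i^Tu)_i$ form a space of dimension at most $p$. Apply Hoeffding's inequality to the coordinates of the sign vector along an orthonormal basis of this space. For (16), apply Bernstein's inequality entrywise.

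Write $\approx$ for a ratio tending to 1, uniformly, as $A_0\to\infty$. We claim that under (15) and (16),

$$\widehat\lambda\approx\lambda(\beta)\approx\lambda_*,\qquad\widehat\mu\approx\mu(\beta)\approx\mu_*\tag{17}$$

in each of two cases.

First suppose that $\lambda_*>0$ and $n\lambda_*^2\ge A_0L\mu_*/2$. Then $n\lambda_*\ge A_0L/2$, so (16) gives $\lambda(\beta)\approx\lambda_*$ and $\mu(\beta)\approx\mu_*$. By (15), $|\Psi(\beta)|^2\le2pL\mu(\beta)/n$. So (12) places the minimizer within $O(\delta A_0^{-1/2})$ of $\beta$, and (17) follows.

Next suppose that the candidate is admissible, with minimizer $\beta+Du$. By (11),

$$Z=\sum_iy_i\ge n\widehat\lambda(1-e^{-D/\delta}).$$

If $y_i<0$, then $\varepsilon_i$ and $x_i^Tu$ have opposite signs. The $i$th absolute residual is then no smaller at the minimizer than at $\beta$. Hence $\sum_i(y_i)_-\le n\widehat\mu$, and

$$\sum_iy_i^2\le\sum_i|y_i|\le Z+2n\widehat\mu.$$

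Now (15) and admissibility give $Z\le2pL+2\sqrt{pLn\widehat\mu}=O(n\widehat\lambda A_0^{-1/2})$. So $D=O(\delta A_0^{-1/2})$, which yields $\widehat\lambda\approx\lambda(\beta)$ and $\widehat\mu\approx\mu(\beta)$. Since $n\widehat\mu\ge n\widehat\lambda\ge A_0L$, (16) gives first $\mu_*\approx\widehat\mu$ and then $\lambda_*\approx\widehat\lambda$. This proves the claim.

By the first case, every candidate in (14) is admissible, and (14) follows. By the second, the selected candidate has $n\lambda_*^2\ge A_0L\mu_*/2$ and $\widehat r\approx\delta\sqrt{\mu_*/n}/\lambda_*$.

Apply the first case to this candidate on the third subsample. With probability at least $1-C/n$, (12) gives $|\widehat\beta-\beta|\le\frac32\delta|\Psi(\beta)|/\lambda_*$. By symmetry $E\Psi(\beta)=0$, so $E|\Psi(\beta)|^2\le\mu_*/n$. Chebyshev's inequality proves (13). $\square$

We generate the candidates by letting the width in the $L_\infty$ linear program depend on $z$. Take any dyadic cube $K'$, a partition of it into dyadic cells of side $h$, and a degree $l$, subject to $(l+1)^dh^{-d}\le n$. Let $w$ range over functions that are, on each cell, non-negative combinations of the tensor Bernstein polynomials of degree $l$. On the first subsample, solve

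$$\text{minimize }\int_{K'}w\quad\text{subject to}\quad|Y_i-x_i^Tb|\le w(z_i)\ \text{ for }z_i\in K'.\tag{18}$$

Break ties by the Euclidean norm of the vector of variables, and set $w=\infty$ off $K'$. With $K'=[0,1]^d$, one cell and degree 0, this is ordinary $L_\infty$ estimation.

The list pairs each of these envelopes, and also $w=0$, with each dyadic $\delta\in[n^{-2},1]$. Its length is polynomial in $n$.

**THEOREM 5.** *Use this list of candidates.*

*(a) If $P$ is invariant under $\sigma$, $|x|\le1$ and $E(xx^T)$ is non-singular, then $\widehat r$ and $|\widehat\beta-\beta|$ are $O_p(n^{-1/2})$.*

*(b) For each $1\le\alpha<2$, $s>0$ and $\kappa$, both are $O_p(r_n)$, uniformly over $\beta$ and the laws satisfying (B1)–(B3).*

*Proof.* (a) The candidate $w=0$, $\delta=1$ has $\mu_*=1$ and $\lambda_*>0$. Apply Theorem 4.

(b) Take $K'=K$, $l=\lceil s\rceil$ and $h$ of order $n^{-1/(\alpha s+d)}$, and put $\delta_n=h^s$. The program (18) has $k\lesssim h^{-d}$ variables, so $k/n\lesssim\delta_n^\alpha$. Let $(\widehat b,\widehat w)$ be its solution.

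Taylor approximation on each cell gives a piecewise polynomial $w_0$ with $\gamma\le w_0\le\gamma+C\delta_n$. Its Bernstein coefficients are positive for small $h$, because $\gamma\ge\kappa$ and $w_0$ is nearly constant on each cell. So $(\beta,w_0)$ is feasible, and

$$\int_K(\widehat w-\gamma)\le C\delta_n.\tag{19}$$

A new observation violates the fitted constraint with probability at most $k/(n+1)$. This is the argument of Calafiore and Campi (2005), which we recall. With $n+1$ observations, the points preferred to the solution form a convex set. By Helly's theorem, some $k$ of the constraints already exclude that set. So at most $k$ observations can change the solution when deleted singly, and exchangeability gives the bound.

Fix $\tau>0$, and let constants depend on it. With probability at least $1-\tau$, the conditional violation probability is $O(\delta_n^\alpha)$. We work on this event. By symmetry, that violation probability is at least $\frac12\Pr\{z\in K,|\varepsilon|>\widehat w(z)\}$.

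Put $\Delta=(\gamma-\widehat w)_+$, which is at most $1/\kappa$. Then (B1) and (B2) give the first bound below. The second follows from it, (19) and $\alpha\ge1$:

$$\int_K\Delta^\alpha\lesssim\delta_n^\alpha,\qquad\int_K|\widehat w-\gamma|\lesssim\delta_n.\tag{20}$$

Choose a dyadic $\delta$ of order $\delta_n$, large enough that $\Pr\{z\in K,|\widehat w-\gamma|>\delta\}\le\kappa/2$. Where $|\widehat w-\gamma|\le\delta$ and $|\varepsilon|>\gamma-\delta$, we have $g\ge S'(2)$. Hence the candidate $(\widehat w,\delta)$ satisfies

$$\lambda_*\ge S'(2)\,\kappa^2\delta^\alpha/2.$$

Next put $T=\gamma(z)-|\varepsilon|$. On $K$ we have $G\le2\min\{1,e^{(\Delta-T)/\delta}\}$, and $G=0$ elsewhere. So for $z\in K$,

$$E(G\mid z)\le2\int_0^\infty\Pr(T<\Delta+\delta u\mid z)\,e^{-u}\,du\lesssim\Delta^\alpha+\delta^\alpha.$$

By (20), $\mu_*\lesssim\delta^\alpha$. Thus $n\lambda_*^2/\mu_*\gtrsim n\delta^\alpha$, which is of order $n^{d/(\alpha s+d)}$ and eventually exceeds $2A_0L$. By (14),

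$$\widehat r\lesssim\delta^{1-\alpha/2}n^{-1/2}\lesssim r_n$$

with probability at least $1-\tau-C/n$. The bound for $\widehat\beta$ follows from (13). $\square$

Theorems 3 and 5 identify (2) as the minimax rate under (B1)–(B3), for all sufficiently small $\kappa$. The ball of radius $10\widehat r$ about $\widehat\beta$ has this order of size. By (13), its coverage is at least $0.96-C/n$ under every symmetric noise law.

One can also retain the accuracy of the $L_\infty$ estimator $\widehat\beta_\infty$ where it works well. Let $\widetilde\beta$ be its projection onto this ball. Projection onto a convex set containing $\beta$ cannot increase the distance to $\beta$. So with probability at least $0.96-C/n$,

$$|\widetilde\beta-\beta|\le\min\{|\widehat\beta_\infty-\beta|,\ 20\widehat r\}.$$

**EXAMPLE 2.** Let $z$ be uniform on $[0,1]$, let $x=(1,z)^T/\sqrt2$, and let $\varepsilon$ be uniform on $[-z^\eta,z^\eta]$ given $z$, with $\eta\ge0$. This is the random design version of Example 3 of Knight (2020). Conditions (B1)–(B3) hold on $K=[1/2,1]$ with $\alpha=1$ and every $s$, for a suitable $\kappa$. Therefore $\widehat\beta$ and $\widetilde\beta$ have error $O_p(n^{-1+\tau})$ for every $\tau>0$, without using the form of the envelope. This exceeds the $n^{1/2}$-consistency that Knight asked for, and is nearly the homoscedastic rate $n^{-1}$.
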